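# Clustering above Tempered Exponential Measures: the Conformal Identity and its Converses

Claude

*Autonomous unpublished manuscript*

## Abstract

Amid, Nock and Warmuth extend $k$-means to tempered exponential measures (TEMs) through an identity between a tempered KL divergence and a conformal Bregman divergence. We turn this identity into a characterization. Among continuous divergences invariant under sufficient statistics, separable or not, the tempered KL divergences are the only ones that are conformal Bregman on every probability simplex, up to scale and order of arguments. The coordinates and conformal factors may be arbitrary. If invariance is replaced by separability, exactly two classes remain: Bregman divergences, and divergences built from a deformed logarithm. We also extend the maximum entropy theorem and the identity from power functions to general deformations. Our identity contains a support term that is missing from the original statement, and no change of generator or coordinates can absorb it. The term vanishes for positive deformations. As a result, every regular exponential family has a tempered version with an exact identity on all of $\mathbb R^d$, bounded influence for both population minimizers, and a data-independent seeding guarantee.

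## 1 Introduction

Clustering members of an exponential family is tractable because their KL divergence is a Bregman divergence between parameters (Banerjee et al., 2005). The price is that cluster centers are averages, which one outlier can move arbitrarily far. Amid, Nock and Warmuth (2022), hereafter ANW, address this by generalizing five objects: (i) the distributions, (ii) the divergence between them, (iii) the distortion between parameters, (iv) the identity linking (ii) and (iii), and (v) the population minimizers. Their central theorem is (iv). For $t\in[0,1]$ and two members of a TEM family with cumulant $G$, it reads

$$F_t(\tilde P_{\hat\theta}\|\tilde P_\theta)=B_G(\hat\theta\|\theta):=\frac{D_G(\hat\theta\|\theta)}{1+(1-t)G(\hat\theta)},\tag{1}$$

where $F_t$ is the tempered KL divergence and $D_G(\hat\theta\|\theta)=G(\hat\theta)-G(\theta)-(\hat\theta-\theta)^\top\nabla G(\theta)$.

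This gives one example of such an identity for each $t$. It leaves open which other divergences have one.

**We answer this question for invariant divergences and for separable divergences.** In the first class, $F_t$ is the only solution (Theorem 4). In the second, we list all solutions (Theorem 5). Neither result assumes differentiability of the divergence or fixes the coordinates in advance.

We also strengthen the direct statement. Steps (i) to (iv) hold for general deformations of the exponential (Theorems 1 and 2). In the process we find that (1) is false as stated when supports move, and we determine exactly the pairs for which it holds. The larger class contains families free of this problem, for which we carry out step (v) (Theorem 7). Proofs are in the Appendix.

## 2 Problem and related work

Let $\Delta_n$ be the set of positive probability vectors of length $n$. A *divergence* on $\Delta_n$ is a continuous function $D(p\|q)\ge0$ that vanishes exactly when $p=q$. Its *reverse* is $(p,q)\mapsto D(q\|p)$. We call $D$ *conformal Bregman of dimension $m$* if

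$$D(p\|q)=g(p)\,h(q)\,D_G(\theta(p)\|\theta(q))\tag{2}$$

for some positive functions $g,h$, some map $\theta$ into $\mathbb R^m$, and some convex $G$ differentiable at the points $\theta(q)$. This includes (1) and the conformal divergences of Nock, Nielsen and Amari (2016). The natural dimension for $\Delta_n$ is $m=n-1$.

The *rank* of $D$ is the dimension of the span of the functions $D(\cdot\|q)$. As for matrices, $D$ and its reverse have the same rank. Under (2) these functions are combinations of $g$, $g\theta_1,\dots,g\theta_m$ and $g\cdot(G\circ\theta)$, so

$$\operatorname{rank}D\le m+2.\tag{3}$$

Our converses use only this consequence of (2).

On the direct side, the closest work is Wong and Zhang (2021). The co-densities of a TEM form one of their $\lambda$-exponential families. Under a common support condition, they identify the Rényi divergence with a logarithmic divergence, which is a monotone function of a conformal one (Wong and Yang, 2019). Guilmeau et al. (2023) keep track of supports in a formula for the Rényi divergence, then assume a common support for their duality results. Conformal identities for deformed exponential families appear in Amari et al. (2012) and Ohara (2018). For the related $(\rho,\tau)$ framework, see Zhang (2004), Naudts and Zhang (2018) and Matsuzoe and Takatsu (2025). Later work on TEMs treats boosting, optimal transport and embeddings (Nock et al., 2023; Amid et al., 2023a,b).

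On the converse side, the results we know concern ordinary Bregman divergences or a prescribed functional form. Amari (2009) shows that the $\alpha$-divergences are the only $f$-divergences that are Bregman on positive measures, and that only KL remains on the simplex. Jiao et al. (2014) remove separability: for $n\ge3$, KL is the only Bregman divergence *in the coordinates $p$* that is invariant under sufficiency. Vigelis et al. (2018) single out the Tsallis divergence within the class (II) of Theorem 5. We know of no earlier classification with free coordinates and free conformal factors.

## 3 Tempered $U$-measures and their co-densities

Fix a $\sigma$-finite measure $\xi$ on $\mathcal X$, a statistic $\phi:\mathcal X\to\mathbb R^d$ and a real $t$. Integrals are against $\xi$. Put $\lambda=1-t$ and $z\ominus_t x=(z-x)/(1+\lambda x)$.

**Definition.** A *deformation* is a continuous convex function $U:\mathbb R\to[0,\infty]$ with $U(-\infty)=0$ and $U(0)=1$, which is $C^1$ where finite and strictly convex where $0<U<\infty$. It is *admissible* if one of the following holds:

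- $\lambda=0$;
- $\lambda>0$ and $\xi(\mathcal X)\,U(-1/\lambda)<1$, with $\infty\cdot0=0$;
- $\lambda<0$ and $U(-1/\lambda)=\infty$.

Let $z_0=\inf\{z:U(z)>0\}\in[-\infty,0)$, and let $\rho$ be the inverse of $U$, with $\rho(0)=z_0$.

Write $J(a,b)=\int U(a+b^\top\phi)$. Let $\Theta$ be the set of $\theta$ for which there is a number $g$ with $1+\lambda g>0$ such that the point $(-g,\theta)/(1+\lambda g)$ is interior to $\{J<\infty\}$ and satisfies $J=1$. For admissible $U$ this number is unique (Appendix II). We call it the *cumulant* $G(\theta)$ and put $Z=1+\lambda G$. Define

$$u_\theta=\theta^\top\phi\ominus_tG(\theta),\qquad p_\theta=U(u_\theta),\qquad \tilde p_\theta=\frac{U'(u_\theta)}{\kappa(\theta)},\qquad \kappa(\theta)=\int(1+\lambda u_\theta)\,U'(u_\theta).$$

The *tempered $U$-measure* $\tilde P_\theta$ has density $\tilde p_\theta$. Its *co-density* $p_\theta$ integrates to one.

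For $\tilde q\ge0$ with $\int(1+\|\phi\|)\tilde q<\infty$, put $M(\tilde q)=\int\tilde q$, $\hbar(\tilde q)=\int\phi\tilde q$ and

$$S(\tilde q)=\sup\Big\{\int u\tilde q\ :\ u:\mathcal X\to\mathbb R,\ \ u\tilde q\text{ integrable},\ \int U(u)\le1\Big\}.$$

The *entropy* of $\tilde q$ is $-S(\tilde q)$. We call $\tilde q$ *co-normalized* if $S(\tilde q)$ is finite and $M(\tilde q)+\lambda S(\tilde q)=1$.

**Theorem 1.** *Let $U$ be admissible. Then $\Theta$ is open, $G$ is $C^1$ and $\kappa>0$. For $\theta\in\Theta$ and $\hbar=\nabla G(\theta)$, the density $\tilde p_\theta$ is the unique entropy maximizer among co-normalized $\tilde q$ with $\hbar(\tilde q)=\hbar$. Moreover,*

$$S(\tilde p_\theta)=\theta^\top\hbar-G(\theta),\qquad M(\tilde p_\theta)=1+\lambda\,(G(\theta)-\theta^\top\hbar).$$

(Proof in Appendix II.) TEMs are the case $U=U_t:=\exp_t^{2-t}$, where $\exp_tz=[1+\lambda z]_+^{1/\lambda}$. This deformation is admissible for every $t<2$. It gives $\kappa=2-t$ and $\tilde p_\theta=\exp_t(u_\theta)$. For $t<1$, Hölder duality gives $M(\tilde q)+\lambda S(\tilde q)=\|\tilde q\|_{2-t}$. Our constraint is then that of ANW, and on it the two entropies differ by a constant. The case $t=1$ with general $U$ gives deformed exponential families and their escorts. Theorem 1 lets $U$ and $t$ be chosen separately.

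## 4 An information theoretic/geometric result and its converses

**The exact identity.** Define

$$F(\tilde P_{\hat\theta}\|\tilde P_\theta)=\int\big(\rho(p_\theta)-\rho(p_{\hat\theta})\big)\,\tilde p_\theta .$$

For $U=U_t$ this is the tempered KL divergence $F_t=\int(\log_t\tilde p_\theta-\log_t\tilde p_{\hat\theta})\,\tilde p_\theta$, where $\log_tz=(z^\lambda-1)/\lambda$.

**Theorem 2.** *For admissible $U$ and all $\theta,\hat\theta\in\Theta$,*

$$F(\tilde P_{\hat\theta}\|\tilde P_\theta)=B_G(\hat\theta\|\theta)-\int[z_0-u_{\hat\theta}]_+\,\tilde p_\theta .$$

*Hence $F=B_G$ at a pair if and only if $u_{\hat\theta}\ge z_0$ holds $\tilde P_\theta$-almost everywhere. If $U>0$ everywhere, then $F=B_G$ at all pairs.*

(Proof in Appendix III.) The computation is short. It is related to the scaled Bregman theorem of Nock, Menon and Ong (2016), and to the change between subtractive and divisive parameters in Wong and Zhang (2021).

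The last term cannot be dropped. Take the one-dimensional $t$-exponential family of ANW at $t=0$, that is, $\tilde p_{-a}(x)=\sqrt{3a}\,[1-ax]_+$ on $[0,\infty)$. For $\theta=-1$ and $\hat\theta=-4$,

$$F_0=1-6\int_0^{1/4}(1-x)(1-4x)\,dx=\frac5{16},\qquad B_G=1-6\int_0^{1}(1-x)(1-4x)\,dx=2.$$

ANW write $F_t$ with a truncated $t$-division. Read literally, this caps the difference of $t$-logarithms at $1/\lambda$, which can only widen the gap.

One might hope to restore (1) with another generator. The next lemma rules this out.

**Lemma 3.** *Let $U=U_t$ with $t<1$. Suppose $sv\in\Theta$ for all $s$ in an open interval $I\subset(0,\infty)$. On $\{v^\top\phi<0\}$ put $T=-1/(\lambda v^\top\phi)$. If the image of $\xi$ under $T$ has infinitely many support points in $I$, then $(s,s')\mapsto F_t(\tilde P_{sv}\|\tilde P_{s'v})$ has infinite rank. It is therefore not conformal Bregman in any finite dimension.*

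(Proof in Appendix IV.) The lemma applies to both families tabulated by ANW. It also applies to the TEM with Gaussian $\xi$ and $\phi(x)=x$, which is the analogue of ordinary $k$-means.

**The converse for invariant divergences.** To *split* an entry $a$ with ratio $s\in(0,1)$ is to replace it by the two entries $sa$ and $(1-s)a$. A divergence defined on all $\Delta_n$, $n\ge2$, is *invariant* if it is unchanged when both arguments undergo the same permutation, or a split of the same coordinate with the same ratio. These operations are Markov kernels with Markov left inverses. So every divergence satisfying the data processing inequality is invariant.

Let

$$I_\alpha(p\|q)=\frac{1-\sum_ip_i^\alpha q_i^{1-\alpha}}{\alpha(1-\alpha)},$$

with the two KL divergences as limits at $\alpha\in\{0,1\}$. The reverse of $I_\alpha$ is $I_{1-\alpha}$. As a function of the co-densities, $F_t=(t^*)^2I_{1-t^*}$, where $t^*=1/(2-t)$. As $t$ ranges over $[0,2)$, the index $1-t^*$ ranges over $(-\infty,1/2]$.

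**Theorem 4.** *For an invariant divergence $D$, the following are equivalent.*

*(a) For every $n$, $D$ or its reverse is conformal Bregman of dimension $n-1$ on $\Delta_n$.*

*(b) For every $n$, $D$ has rank at most $n+1$ on $\Delta_n$.*

*(c) $D=cI_\alpha$ for some $c>0$ and $\alpha\in\mathbb R$. Equivalently, $D$ or its reverse is a positive multiple of $F_t$ for some $t\in[0,2)$.*

(Proof in Appendix VI.) We do not assume that $D$ is an $f$-divergence, or a sum over coordinates. Both facts are consequences.

**The converse for separable divergences.** We now drop invariance and work on a single alphabet.

**Theorem 5.** *Let $n\ge3$, and let $D(p\|q)=\sum_i\delta(p_i,q_i)$ be a divergence on $\Delta_n$, with $\delta$ continuous on $(0,1)^2$. The following are equivalent.*

*(a) $D$ or its reverse is conformal Bregman of dimension $n-1$.*

*(b) $D$ has rank at most $n+1$.*

*(c) $D$ or its reverse has one of the forms*

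$$\text{(I)}\quad\sum_i\big(\psi(p_i)-\psi(q_i)-(p_i-q_i)\psi'(q_i)\big),\qquad\qquad\text{(II)}\quad c\sum_i\frac{\rho(q_i)-\rho(p_i)}{\rho'(q_i)},$$

*where $\psi,\rho$ are $C^1$ on $(0,1)$, $\rho'$ has no zero, and $c\ne0$.*

*The implication (a)$\Rightarrow$(c) is false for $n=2$.*

(Proof in Appendix VII.) Class (I) consists of Bregman divergences. For $\rho=U^{-1}$ and $c=1$, form (II) is $\kappa F$. So the only separable alternative to a Bregman divergence has the algebraic form used in Theorem 2. For smooth deformations, (c)$\Rightarrow$(a) is the conformal flattening of Amari et al. (2012) and Ohara (2018). Our contribution is necessity.

## 5 Clustering and population minimizers

In this section we make the following assumption.

**(R)** We have $t<1$, and $\xi$ is a probability measure under which $\phi$ has mean zero and is not concentrated on a hyperplane. The deformation $U$ is finite and $C^2$, with $U''>0$. The set $\{J<\infty\}$ is open, and $J$ is $C^2$ on it with derivatives taken under the integral.

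Every regular minimal exponential family satisfies (R) with $U=\exp$: take one of its members as $\xi$ and center $\phi$. Under (R), $U$ is positive and admissible, so $F=B_G$ at all pairs. Put

$$K=\{\eta:J(-1/\lambda,\eta)\le1\},\qquad K^\circ=\{\eta:J(-1/\lambda,\eta)<1\},$$

and define $A(\eta)$ by $J(-A(\eta),\eta)=1$. For $U=\exp$, $A$ is the usual log-partition function.

**Lemma 6.** *Assume (R). Then $\Theta=\mathbb R^d$, $K$ is compact and convex, and $A$ is $C^2$ with positive definite Hessian on $K$. The map $\theta\mapsto\eta=\theta/Z(\theta)$ is a bijection from $\mathbb R^d$ to $K^\circ$, with inverse $\eta\mapsto\eta/(1-\lambda A(\eta))$, and*

$$B_G(\hat\theta\|\theta)=\frac{D_A(\hat\eta\|\eta)}{1+\lambda D_A(0\|\eta)}.\tag{4}$$

*In particular, there are constants $0<c_-\le c_+$ such that $c_-\|\hat\eta-\eta\|^2\le B_G(\hat\theta\|\theta)\le c_+\|\hat\eta-\eta\|^2$ for all $\theta,\hat\theta$. Finally, $\nabla G(\mathbb R^d)$ is the whole interior of $\{\hbar(\tilde q):\tilde q\text{ co-normalized}\}$.*

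(Proof in Appendix VIII.) Let $R=\max_K\|\eta\|$ and $L=\max_K\|\nabla A\|$, and let $\mu>0$ be the smallest eigenvalue of $\nabla^2A$ on $K$.

Given a finite weighted sample, the right minimizer $\theta_{\rm r}$ minimizes $\mathbb E_iB_G(\theta_i\|\theta)$, and the left minimizer $\theta_{\rm l}$ minimizes $\mathbb E_iB_G(\theta\|\theta_i)$. On the left we allow any co-normalized $\tilde q$ as a data point, with loss

$$S(\tilde q)-\eta^\top\hbar(\tilde q)+M(\tilde q)A(\eta).\tag{5}$$

This equals $B_G(\theta\|\theta_i)$ when $\tilde q=\tilde p_{\theta_i}$. We minimize it over $\eta\in K$, where points of $K\setminus K^\circ$ represent centers at infinity. To test robustness, we give an outlier weight $\epsilon\in(0,1)$ and the original sample weight $1-\epsilon$.

**Theorem 7.** *Assume (R).*

*1. Let $W=\mathbb E_i[1/Z(\theta_i)]$. Then $\theta_{\rm r}=W^{-1}\,\mathbb E_i[\theta_i/Z(\theta_i)]$. For every outlier $\theta_*\in\mathbb R^d$,*

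$$\|\theta_{\rm r}^{\rm new}-\theta_{\rm r}\|\le\frac\epsilon{1-\epsilon}\cdot\frac{R+\|\theta_{\rm r}\|}{W}.$$

*2. Let $\bar M=\mathbb E_iM(\tilde q_i)$ and $m=\mathbb E_i\hbar(\tilde q_i)/\bar M$. The left loss has a unique minimizer $\eta_{\rm l}\in K$. For every co-normalized outlier, in the family or not,*

$$\|\eta_{\rm l}^{\rm new}-\eta_{\rm l}\|\le\frac\epsilon{1-\epsilon}\cdot\frac{L+\|m\|}{\mu\bar M}.$$

*A finite $\theta_{\rm l}$ exists if and only if $m\in\nabla A(K^\circ)$. In that case $\nabla A(\eta_{\rm l})=m$, and $\|\theta_{\rm l}^{\rm new}-\theta_{\rm l}\|=O(\epsilon)$ as $\epsilon\to0$, uniformly over outliers.*

*3. For a uniformly weighted sample $\{\theta_i\}$, run Euclidean $k$-means++ on the points $\eta_i$. For both the left and the right $k$-clustering loss under $B_G$, the expected loss of the seeds is at most $8(c_+/c_-)(\ln k+2)$ times the infimum.*

(Proof in Appendix IX.) ANW assume a growth condition on $G$ for the right minimizer. For the left one, they assume strong convexity and reduce the question to the robustness of an $f$-mean. Under (R), neither hypothesis is needed. The factor $W^{-1}$ is missing from their formula for $\theta_{\rm r}$, as a one-point sample shows. Part 3 combines Lemma 6 with the similarity argument of Ackermann and Blömer (2009), and its constant does not depend on the data.

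## 6 An example: the Gaussian case

Take $\xi=\mathcal N(0,I_d)$, $\phi(x)=x$ and $U=\exp$. Then $A(\eta)=\|\eta\|^2/2$, and $K$ is the ball of radius $\sqrt{2/\lambda}$. The relation $1/Z=1-\lambda A(\theta/Z)$ is a quadratic equation in $Z$. It gives

$$G(\theta)=\frac{\sqrt{1+2\lambda\|\theta\|^2}-1}{2\lambda},\qquad \tilde P_\theta=\frac{\mathcal N(\eta,I_d)}{1+\lambda\|\eta\|^2/2},\qquad F=B_G=\frac{\|\hat\eta-\eta\|^2}{2+\lambda\|\eta\|^2}.$$

The cumulant is the pseudo-Huber function. For data in the family, $\eta_{\rm l}$ is the average of the $\eta_i$ weighted by the masses of the $\tilde P_{\theta_i}$, so $\theta_{\rm l}$ is always finite. We can take $c_-=1/4$ and $c_+=1/2$. The seeding factor is thus $16(\ln k+2)$ for all $d$ and all $t<1$. Ordinary $k$-means is the limit $t\to1$.

## 7 Discussion

We comment on proximity to exponential families, on the source of robustness, and on the scope of the converses.

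First, ANW show that their cumulant approaches the classical one as $t\to1$. For our families there is an explicit rate.

**Lemma 8.** *Assume (R) with $U=\exp$. On the natural parameter domain of the exponential family,*

$$\frac{A(\theta)}{1+(1-t)D_A(0\|\theta)}\le G(\theta)\le A(\theta).$$

(Proof in Appendix X.)

Second, the two robustness bounds have different origins. The bound on $\theta_{\rm r}$ holds because all of $\mathbb R^d$ parametrizes only the bounded part $\{A<1/\lambda\}$ of the underlying family. The bound on $\eta_{\rm l}$ holds because co-normalization bounds both the mass and the moment of any measure, including measures outside the family.

Third, the larger class has costs. The cumulant is in general the root of a scalar equation, whereas for TEMs it has a closed form. By Theorem 4, any other divergence that has the identity on all simplices must give up the data processing inequality. Theorem 4 uses all alphabet sizes together, while Jiao et al. (2014) need only one. Our converses classify divergences, and do not exclude accidental identities on particular subfamilies. Kostecki (2011) conjectures a related uniqueness statement for quantum relative entropies, which we do not address.

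## 8 Conclusion

The conformal identity characterizes the tempered KL divergences among invariant divergences. Among separable divergences, it characterizes the Bregman and deformed-logarithm classes. For TEMs the identity needs a support correction. Choosing the deformation separately from $t$ removes that correction and gives robust clustering above every regular exponential family.

# Appendix

Auxiliary lemmas are labeled by letters.

## I Elementary facts

We have $1+\lambda(z\ominus_tx)=(1+\lambda z)/(1+\lambda x)$. A deformation is nondecreasing. Where it is finite, $U'>0$ exactly when $U>0$, and $\rho(U(z))=\max(z,z_0)$.

The function $J$ is convex. At an interior point of its domain, the difference quotients of the integrand in each coordinate are monotone in the step. They are therefore bounded by two integrable functions. So $J$ is $C^1$ there, with gradient $\int(1,\phi)\,U'(a+b^\top\phi)$, and this integral converges absolutely.

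We write $\ell_\alpha(z)=(z^\alpha-1)/\alpha$ and $\ell_0=\log$.

## II Proof of Theorem 1

*Uniqueness of $g$.* If $\lambda=0$, then $\theta^\top\phi-g$ decreases strictly in $g$, so $J=1$ holds for at most one $g$. If $\lambda\neq0$, put $s=1/(1+\lambda g)>0$ and $f=1+\lambda\theta^\top\phi$. The equation becomes $\int U((sf-1)/\lambda)=1$.

- For $\lambda>0$, the left side is convex in $s\ge0$ and is less than $1$ at $s=0$. It takes the value $1$ at most once.
- For $\lambda<0$, finiteness forces $f>0$ almost everywhere. Then $(sf-1)/\lambda$ decreases strictly in $s$, with the same conclusion.

*Positivity of $\kappa$.* If $\lambda\le0$, then $1+\lambda u_\theta>0$ almost everywhere, and $U'(u_\theta)$ is not almost everywhere zero. If $\lambda>0$, convexity gives

$$\kappa=\lambda\int(u_\theta+1/\lambda)\,U'(u_\theta)\ge\lambda\big(1-\xi(\mathcal X)U(-1/\lambda)\big)>0.$$

*The gradient.* At $g=G(\theta)$, the function $\int U(\theta^\top\phi\ominus_tg)$ has derivative $Z^{-1}\int\phi\,U'(u_\theta)$ in $\theta$ and derivative $-\kappa/Z\ne0$ in $g$. By the implicit function theorem, $\Theta$ is open, $G$ is $C^1$, and $\nabla G(\theta)=\int\phi\,\tilde p_\theta$.

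*Co-normalization.* For any $u$ allowed in the definition of $S(\tilde p_\theta)$,

$$\int(u-u_\theta)\,U'(u_\theta)\le\int U(u)-1\le0 .$$

Hence $S(\tilde p_\theta)=\int u_\theta\tilde p_\theta$, and $M(\tilde p_\theta)+\lambda S(\tilde p_\theta)=\int(1+\lambda u_\theta)\tilde p_\theta=1$.

*Optimality.* For co-normalized $\tilde q$, substitute $M(\tilde q)=1-\lambda S(\tilde q)$ into $\int u_\theta\tilde q=(\theta^\top\hbar(\tilde q)-G(\theta)M(\tilde q))/Z(\theta)$. This gives

$$0\le S(\tilde q)-\int u_\theta\tilde q=\frac{S(\tilde q)+G(\theta)-\theta^\top\hbar(\tilde q)}{Z(\theta)}.\tag{6}$$

The middle term vanishes at $\tilde q=\tilde p_\theta$. Optimality and the formulas for $S$ and $M$ follow.

*Uniqueness of the maximizer.* Another maximizer $\tilde q$ satisfies $S(\tilde q)=\int u_\theta\tilde q$, by (6). Consider bounded functions $h$ that vanish outside a set of finite measure on which $u_\theta$ stays in a compact subset of $\{U<\infty\}$. They form a vector space, and countably many such sets cover $\mathcal X$ up to a null set.

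If $\int h\,U'(u_\theta)<0$, then $\int U(u_\theta+\varepsilon h)<1$ for small $\varepsilon>0$, and so $\int h\tilde q\le0$. The linear functional $h\mapsto\int h\tilde q$ is therefore a multiple of the nonzero functional $h\mapsto\int h\,U'(u_\theta)$. Thus $\tilde q$ is a multiple of $\tilde p_\theta$. Both have mass $1-\lambda S(\tilde p_\theta)>0$, so they are equal almost everywhere. ∎

## III Proof of Theorem 2

Apply (6) at $\hat\theta$ with $\tilde q=\tilde p_\theta$, and use Theorem 1:

$$\int(u_\theta-u_{\hat\theta})\,\tilde p_\theta=B_G(\hat\theta\|\theta).\tag{7}$$

Where $\tilde p_\theta>0$ we have $\rho(p_\theta)=u_\theta$. Almost everywhere, $\rho(p_{\hat\theta})=u_{\hat\theta}+[z_0-u_{\hat\theta}]_+$. Substituting into the definition of $F$ proves the identity. If $U>0$ everywhere, then $z_0=-\infty$ and the last term vanishes. ∎

## IV Proof of Lemma 3

Put $b=\lambda v^\top\phi$. Up to a positive factor depending on $s$ and one depending on $s'$, the function $1-\lambda F_t(\tilde P_{sv}\|\tilde P_{s'v})$ equals

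$$k(s,s')=\int[1+sb]_+\,[1+s'b]_+^{1/\lambda},$$

which is finite by Hölder's inequality. Choose support points $T_1<\dots<T_N$ in $I$. Choose $h>0$ so that the intervals $[T_j-2h,T_j+2h]$ are disjoint and contained in $I$. Put $s_j=T_j-2h$. Points with $b\ge0$ contribute an affine function of $s$, so

$$k(T_i+h,s_j)-2k(T_i,s_j)+k(T_i-h,s_j)=\int_{b<0}|b|\,\big[h-|T-T_i|\big]_+\,[1-s_j/T]_+^{1/\lambda}.$$

This is zero for $i<j$ and positive for $i=j$. These numbers form a nonsingular $N\times N$ matrix. So $k$ has rank at least $N$, and $F_t$ has rank at least $N-1$. Since $N$ is arbitrary, (3) finishes the proof. ∎

## V Three lemmas for the converses

Let $\sigma$ exchange coordinates $1$ and $2$, and put

$$\Gamma(p,q)=D(\sigma p\|q)-D(p\|q).$$

Let $e^0$ be the uniform vector in $\Delta_n$. Let $e^i$ be the midpoint between $e^0$ and the $i$-th vertex.

**Lemma A.** *Let $n\ge3$. Let $D$ be a divergence on $\Delta_n$ of rank at most $n+1$, unchanged by simultaneous permutations of its arguments. Put $x_i(p)=D(p\|e^i)$ and $y_i(q)=D(e^i\|q)/D(e^1\|e^2)$. Then*

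$$\Gamma(p,q)=\big(x_1(p)-x_2(p)\big)\big(y_1(q)-y_2(q)\big).$$

*Proof.* Permutations of the coordinates act on $V=\operatorname{span}\{D(\cdot\|q)\}$, and they permute $x_1,\dots,x_n$ accordingly. Consider the map $c\mapsto\sum c_ix_i$ on $\{c\in\mathbb R^n:\sum c_i=0\}$. Its domain is an irreducible representation of the symmetric group, and its kernel is invariant. The map is nonzero, since $x_1(e^1)=0<x_2(e^1)$. So it is injective. Its image $V_0$ has dimension $n-1$ and contains no nonzero symmetric function.

The functions $D(\cdot\|e^0)$ and $\sum_ix_i$ are symmetric. They are linearly independent: the first is nonzero and vanishes at $e^0$, while the second is positive there. Since $\dim V\le n+1$, these two functions and $V_0$ span $V$.

It follows that the elements of $V$ that change sign under $\sigma$ are the multiples of $x_1-x_2$. The function $\Gamma(\cdot,q)=D(\cdot\|\sigma q)-D(\cdot\|q)$ is such an element. Evaluating at $p=e^1$ shows that its coefficient is $y_1(q)-y_2(q)$. ∎

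**Lemma B.** *Fix $m,m'>0$. Let $\Phi(v,w)$ be defined on pairs of positive vectors of any common length, with sums $m$ and $m'$. Suppose $\Phi$ is unchanged by common splits, and also by permutations of $v$ alone. Then $\Phi$ is constant.*

*Proof.* We first show that a split can be *moved* within $v$ while $w$ stays fixed. Let $v$ contain the entries $sa,(1-s)a,b$, and let $v'$ contain $a,sb,(1-s)b$ in their place. Put $b$ first in $v$, and put $a$ first in $v'$. Apply a common split of ratio $s$ to the first coordinate of $(v,w)$ and of $(v',w)$. The two results differ only by a permutation of the first vector. Hence $\Phi(v,w)=\Phi(v',w)$.

Next let $v=(sa,(1-s)a,c,\dots)$. We show that $s$ can be replaced by any $r\in(0,1)$. Using common splits, cut $c$ into three pieces $c_1,c_2,c_3$, then split $c_1$ with ratio $s$ and $c_2$ with ratio $r$. Keep the resulting second vector fixed, and proceed as follows.

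1. Move the $s$-split from $a$ to $c_3$, then the $r$-split from $c_2$ to $a$.
2. Move the $s$-splits from $c_1$ and $c_3$ to the entries $ra$ and $(1-r)a$. Now $c_1,c_2,c_3$ are whole, and $a$ is in four pieces.
3. The same four pieces arise by splitting both $sa$ and $(1-s)a$ with ratio $r$. Move these two $r$-splits to $c_2$ and $c_3$.
4. Move the $s$-split from $a$ to $c_1$, then the $r$-split from $c_3$ to $a$.

Now $a$ is split with ratio $r$, and the pieces of $c$ are as they were before step 1. Undoing the common splits proves the claim.

So, at length at least three, mass can be transferred freely between two entries of $v$. Finitely many transfers turn $v$ into $(m/m')w$. The pair $((m/m')w,w)$ arises from the length-one pair $(m,m')$ by common splits, so $\Phi(v,w)=\Phi(m,m')$. Shorter pairs can be split first. ∎

**Lemma C.** *Let $n\ge3$ and let $a_1,\dots,a_n$ be continuous on $(0,1)$. If $\sum_ia_i(p_i)$ is constant on $\Delta_n$, then the $a_i$ are affine with a common slope.*

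*Proof.* This is Pexider's equation. For $x+y<1$, the sum $a_1(x)+a_2(y)$ depends only on $x+y$. So $a_1(x+h)-a_1(x)=a_2(y+h)-a_2(y)$ whenever $h>0$ and $x+y+h<1$. Taking $y$ small shows that the increments of $a_1$ do not depend on $x$. By continuity $a_1$ is affine. The same holds for each $a_i$, and the relation between increments makes the slopes equal. ∎

## VI Proof of Theorem 4

The implication (a)$\Rightarrow$(b) is (3). For (c)$\Rightarrow$(a), reverse $D$ if necessary so that $\alpha\le1/2$. Then $I_\alpha$ has form (II) with $\rho=\ell_\alpha$ and $c=1/(1-\alpha)$. The first part of Appendix VII, which is valid for $n\ge2$, gives (a). We prove (b)$\Rightarrow$(c) in four steps.

**Step 1: $\Gamma$ is local.** Fix $p_1,p_2,q_1,q_2$ with $p_1+p_2<1$ and $q_1+q_2<1$. View $\Gamma$ as a function of the tails $v=(p_3,\dots,p_n)$ and $w=(q_3,\dots,q_n)$, for all $n\ge3$. It is unchanged by common splits, because $D$ is invariant.

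It is also unchanged by permutations of $v$ alone. Indeed, such permutations fix $e^1$ and $e^2$, hence they leave $x_1(p)$ and $x_2(p)$ unchanged, and Lemma A applies. By Lemma B,

$$\Gamma(p,q)=\gamma(p_1,p_2,q_1,q_2)$$

for a single continuous function $\gamma$, the same for all $n\ge3$.

**Step 2: $\gamma$ is a product of differences.** Work with $n=4$. Since $y_1(e^1)-y_2(e^1)=-1$, we have $x_1(p)-x_2(p)=-\Gamma(p,e^1)=:a(p_1,p_2)$. Permuting coordinates gives $x_i(p)-x_j(p)=a(p_i,p_j)$. Hence $a$ is antisymmetric, and

$$a(z,z')=a(z,\varepsilon)-a(z',\varepsilon)\qquad\text{whenever }z+z'+\varepsilon<1.$$

In particular $a(z,\varepsilon)-a(z,\varepsilon')=a(\varepsilon',\varepsilon)$ for small $\varepsilon,\varepsilon'$. So $\rho(z)=a(z,\varepsilon)-a(1/2,\varepsilon)$ does not depend on the choice of small $\varepsilon$. This function is continuous on $(0,1)$, and $a(z,z')=\rho(z)-\rho(z')$. The same argument for $y$ gives a continuous $\tau$ with

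$$\gamma=\big(\rho(p_1)-\rho(p_2)\big)\big(\tau(q_1)-\tau(q_2)\big).\tag{8}$$

Neither function is constant, because $\Gamma(e^1,e^1)>0$.

**Step 3: $\rho$ and $\tau$ are conjugate powers.** Let $P=(p_1,p_2,q_1,q_2)$, and split coordinates $1$ and $2$ with the same ratio $s$. The exchange of $p_1$ and $p_2$ can now be done in two stages: first the $s$-pieces, then the $(1-s)$-pieces. By invariance and Step 1,

$$\gamma(P)=\gamma(sP)+\gamma((1-s)P).$$

The same holds with $zP$ in place of $P$. So $z\mapsto\gamma(zP)$ is additive and continuous on $(0,1]$, which gives $\gamma(sP)=s\gamma(P)$. By (8),

$$\big(\rho(sa)-\rho(sb)\big)\big(\tau(sa')-\tau(sb')\big)=s\,\big(\rho(a)-\rho(b)\big)\big(\tau(a')-\tau(b')\big).$$

This holds first when $a+b<1$ and $a'+b'<1$. It extends to all $a,b,a',b'\in(0,1)$ by writing each difference as a sum of two differences through a small third point.

Since $\rho$ and $\tau$ are not constant, there is a function $k$ without zeros such that $\rho(sa)-\rho(sb)=k(s)(\rho(a)-\rho(b))$. The corresponding factor for $\tau$ is $s/k(s)$. The function $k$ is continuous and multiplicative on $(0,1]$, so $k(s)=s^\alpha$ for some real $\alpha$. Thus $\rho(sa)=s^\alpha\rho(a)+j(s)$ for a continuous $j$, and

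$$j(ss')=s^\alpha j(s')+j(s)=s'^{\alpha}j(s)+j(s').$$

If $\alpha\ne0$, this gives $j(s)=j_0(1-s^\alpha)$, so $\rho-j_0$ is homogeneous of degree $\alpha$. If $\alpha=0$, then $j$ is a multiple of $\log$. In both cases $\rho$ is an affine function of $\ell_\alpha$. Likewise $\tau$ is an affine function of $\ell_{1-\alpha}$. So, for some constant $c$,

$$\gamma=c\,\big(\ell_\alpha(p_1)-\ell_\alpha(p_2)\big)\big(\ell_{1-\alpha}(q_1)-\ell_{1-\alpha}(q_2)\big).$$

**Step 4: $\Gamma$ determines $D$.** The last expression equals $cI_\alpha(\sigma p\|q)-cI_\alpha(p\|q)$. Hence $\Phi=D-cI_\alpha$ is unchanged when $\sigma$ is applied to $p$ alone. This holds for $n\ge3$, and for $n=2$ after splitting both coordinates in half.

Since $\Phi$ is invariant, it is then unchanged by every permutation of $p$ alone, and by common splits. Set $\Phi=0$ at length one, which is consistent with splitting. Lemma B gives $\Phi\equiv0$. Finally, $c>0$ because $D$ is a divergence. ∎

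## VII Proof of Theorem 5

The implication (a)$\Rightarrow$(b) is (3).

**(c)$\Rightarrow$(a).** Form (I) is the Bregman divergence of $\sum_i\psi(p_i)$ in the coordinates $p_1,\dots,p_{n-1}$. This generator is convex because $D\ge0$.

Form (II) is unchanged when $\rho$ is replaced by $-\rho$, so assume $\tau:=c/\rho'>0$. Put $h(q)=\sum_i\tau(q_i)$ and $\theta(p)=(\rho(p_i)-\rho(p_n))_{i<n}$. Define affine functions on $\mathbb R^{n-1}$ by

$$\Lambda_q(\vartheta)=\frac1{h(q)}\Big(\sum_{i<n}\tau(q_i)\vartheta_i-\sum_{i\le n}\tau(q_i)\rho(q_i)\Big).$$

Then $\Lambda_q(\theta(p))=-\rho(p_n)-D(p\|q)/h(q)$. So $G=\sup_q\Lambda_q$ is convex and satisfies $G(\theta(p))=-\rho(p_n)$. It is finite everywhere, because the slopes of the $\Lambda_q$ are bounded.

The differential of $\theta$ is injective. Indeed, if all $\rho'(p_i)\,dp_i$ are equal and $\sum dp_i=0$, then $dp=0$, since $\rho'$ has constant sign. So $\theta$ is a local $C^1$ diffeomorphism, and $G$ is differentiable at $\theta(q)$ with tangent $\Lambda_q$. Therefore $D(p\|q)=h(q)\,D_G(\theta(p)\|\theta(q))$.

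**(b)$\Rightarrow$(c), Step 1: the form of $\delta$.** Lemma A applies. Let $a$ and $b$ be the large and the small coordinate value of $e^1$. Then $x_1(p)-x_2(p)=\rho(p_1)-\rho(p_2)$ with $\rho=\delta(\cdot,a)-\delta(\cdot,b)$, and similarly for $y$. So $\Gamma$ has the form (8), with $\rho,\tau$ continuous and not constant.

Put $\delta_0(z,w)=\delta(z,w)+\rho(z)\tau(w)$. Then (8) says that

$$\delta_0(z,w)+\delta_0(z',w')=\delta_0(z',w)+\delta_0(z,w')$$

when $z+z'<1$ and $w+w'<1$. Passing through small third points removes these restrictions. So $\delta_0(z,w)=f(z)+k(w)$ with $f,k$ continuous, and

$$D(p\|q)=\sum_if(p_i)+\sum_ik(q_i)-\sum_i\rho(p_i)\tau(q_i).$$

**Step 2: a linear dependence.** This formula is the inner product of the two lists

$$\Big(\sum_if(p_i),\ 1,\ \rho(p_1),\dots,\rho(p_n)\Big),\qquad\Big(1,\ \sum_ik(q_i),\ -\tau(q_1),\dots,-\tau(q_n)\Big).$$

If each list were linearly independent, $D$ would have rank $n+2$. Reversing $D$ if necessary, we may assume the first is dependent. So $\sum_i(c_0f+c_i\rho)(p_i)$ is constant on $\Delta_n$ for some $(c_0,\dots,c_n)\ne0$.

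By Lemma C, the functions $c_0f+c_i\rho$ are affine with a common slope. As $\rho$ is not constant, $c_1=\dots=c_n$.

**Step 3: the case $c_0=0$.** Here $\rho$ is affine. Put $\Psi(p)=\sum_if(p_i)$. After rescaling $\tau$ and using $D(q\|q)=0$,

$$D(p\|q)=\Psi(p)-\Psi(q)-\sum_i(p_i-q_i)\tau(q_i).$$

Nonnegativity in both orders gives

$$\sum_i(p_i-q_i)\tau(q_i)\le\Psi(p)-\Psi(q)\le\sum_i(p_i-q_i)\tau(p_i).$$

Let $\psi$ be a primitive of $\tau$. Since $\tau$ is continuous, $\Psi$ is differentiable on $\Delta_n$ with the same differential as $\sum_i\psi(p_i)$. The two differ by a constant, which gives (I).

**Step 4: the case $c_0\ne0$.** Here $f$ is a multiple of $\rho$ plus an affine function. After adding a constant to $\tau$ and using $D(q\|q)=0$,

$$D(p\|q)=\sum_i\tau(q_i)\big(\rho(q_i)-\rho(p_i)\big).$$

Let $x+y<1$. Compare two points of $\Delta_n$ that differ only in their first two coordinates, which are $(x,y)$ and $(x+h,y-h)$ with $h\neq0$. Positivity in both orders gives

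$$\begin{aligned}\tau(x)\,[\rho(x+h)-\rho(x)]&<\tau(y)\,[\rho(y)-\rho(y-h)],\\ \tau(x+h)\,[\rho(x+h)-\rho(x)]&>\tau(y-h)\,[\rho(y)-\rho(y-h)].\end{aligned}\tag{9}$$

For $x=y<1/2$ and $0<|h|<x$, the first inequality reads $\tau(x)[\rho(x+h)+\rho(x-h)-2\rho(x)]<0$. So $\tau$ has no zero on $(0,1/2)$. Changing the signs of both $\rho$ and $\tau$ if necessary, assume $\tau>0$ there. Then $\rho$ is continuous and strictly midpoint concave on $(0,1/2)$, hence strictly concave there.

There are thus arbitrarily small $y$ at which $\rho'(y)$ exists and is nonzero. Fix one, and put $c=\tau(y)\rho'(y)\ne0$. Both right sides in (9) equal $ch+o(h)$ as $h\to0$.

If $\tau(x)=0$ for some $x<1-y$, the first inequality gives $ch+o(h)>0$ for both signs of $h$, which is impossible. So $\tau>0$ on $(0,1-y)$. The two inequalities then show that $\rho'(x)$ exists and equals $c/\tau(x)$ on that interval. These intervals overlap, so $c$ does not depend on $y$. Letting $y\to0$ gives $\tau=c/\rho'$ on $(0,1)$, which is (II).

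**Failure at $n=2$.** Let $g(p)=e^{p_1p_2}$ and $D(p\|q)=g(p)g(q)(p_1-q_1)^2$. This divergence is symmetric and conformal Bregman of dimension one. It is separable, with $\delta(a,b)=\frac12e^{a(1-a)+b(1-b)}(a-b)^2$.

The functions $D(\cdot\|q)$ span $g\cdot\operatorname{span}\{1,p_1,p_1^2\}$, a three-dimensional space with no nonzero constant. Under (I) or (II) they would lie in a space of dimension at most three that contains the constants. This is a contradiction. ∎

## VIII Proof of Lemma 6

*The set $K$.* By Fatou's lemma $J$ is lower semicontinuous. Its domain is open, so $J$ is continuous as a map into $[0,\infty]$. Hence $K$ is closed and convex, and $K^\circ$ is open. Since $0\in K^\circ$, convexity shows that $K$ is the closure of $K^\circ$.

The function $v\mapsto\int[v^\top\phi]_+$ is continuous and positive on the unit sphere, so it is at least some $\beta>0$ there. Also $U(z)\ge U'(-1/\lambda)[z+1/\lambda]_+$. Thus $J(-1/\lambda,\eta)\ge\beta\,U'(-1/\lambda)\|\eta\|$, and $K$ is bounded.

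*The function $A$.* Jensen's inequality gives $J(0,\eta)\ge1$. So for $\eta\in K$, the equation $J(-A,\eta)=1$ has a unique root, which lies in $[0,1/\lambda]$. The root is below $1/\lambda$ exactly on $K^\circ$, and $A(0)=0$. By the implicit function theorem, $A$ is $C^2$ near $K$, with

$$\nabla A=\frac{\int\phi\,U'}{\int U'},\qquad\nabla^2A=\frac{\int(\phi-\nabla A)(\phi-\nabla A)^\top U''}{\int U'}\succ0,$$

where $U'$ and $U''$ are evaluated at $\eta^\top\phi-A(\eta)$.

*The bijection.* With $s=1/(1+\lambda g)>0$, the equation defining $G(\theta)$ says that $s\theta\in K^\circ$ and $s=1-\lambda A(s\theta)$. For $\theta=0$ take $s=1$. For $\theta\ne0$, the function $s-1+\lambda A(s\theta)$ equals $-1$ at $s=0$ and is positive where the ray leaves $K$. So it has a root, and $\Theta=\mathbb R^d$. Conversely, each $\eta\in K^\circ$ arises from exactly one parameter, $\theta=\eta/(1-\lambda A(\eta))$. We record that

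$$Z\ge1,\qquad G(\theta)=Z\,A(\theta/Z),\qquad u_\theta=\eta^\top\phi-A(\eta).\tag{10}$$

*Formula (4).* Write $M=M(\tilde p_\theta)$. Then $\hbar(\tilde p_\theta)=M\nabla A(\eta)$. By (7) and (10), $B_G(\hat\theta\|\theta)=M\,D_A(\hat\eta\|\eta)$. Also $S(\tilde p_\theta)=M\,D_A(0\|\eta)$, so co-normalization gives $M=1/(1+\lambda D_A(0\|\eta))$. This proves (4). The constants $c_\pm$ exist because $K$ is compact and convex.

*The range of $\nabla G$.* By (4), $G$ is strictly convex. It is finite and differentiable on $\mathbb R^d$, so $\nabla G(\mathbb R^d)$ is the interior of the domain of its convex conjugate $G^\star$ (Rockafellar, 1970, Theorem 26.5). By (6), $G^\star(\hbar(\tilde q))\le S(\tilde q)<\infty$ for every co-normalized $\tilde q$. So the set of moments $\hbar(\tilde q)$ lies between $\nabla G(\mathbb R^d)$ and the domain of $G^\star$. Its interior is therefore $\nabla G(\mathbb R^d)$. ∎

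## IX Proof of Theorem 7

*Part 1.* With the stated $\theta_{\rm r}$, expanding the Bregman divergences gives

$$\mathbb E_iB_G(\theta_i\|\theta)=\mathbb E_iB_G(\theta_i\|\theta_{\rm r})+W\,D_G(\theta_{\rm r}\|\theta).$$

So $\theta_{\rm r}$ is the unique minimizer. With $Z_*=Z(\theta_*)$,

$$\theta_{\rm r}^{\rm new}-\theta_{\rm r}=\frac{\epsilon\,(\theta_*-\theta_{\rm r})/Z_*}{(1-\epsilon)W+\epsilon/Z_*}.$$

The bound follows from $\|\theta_*\|/Z_*\le R$ and $Z_*\ge1$.

*Part 2.* Let $\tilde q$ be co-normalized. Taking $u=0$ shows that $S(\tilde q)\ge0$. The zero density is not co-normalized. Hence $0<M(\tilde q)\le1$.

We have $\|\nabla G\|=M(\tilde p_\theta)\|\nabla A\|\le L$ and $G(0)=0$. So (6) gives $\theta^\top\hbar(\tilde q)\le S(\tilde q)+L\|\theta\|$ for all $\theta$. Hence $\|\hbar(\tilde q)\|\le L$. For an outlier $\tilde q_*$ it follows that

$$\|m^{\rm new}-m\|=\frac{\epsilon\,\|\hbar(\tilde q_*)-M(\tilde q_*)\,m\|}{(1-\epsilon)\bar M+\epsilon M(\tilde q_*)}\le\frac\epsilon{1-\epsilon}\cdot\frac{L+\|m\|}{\bar M}.$$

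By (5), the left loss is $\bar M\,(A(\eta)-\eta^\top m)$ plus a constant. It is strongly convex on $K$, so it has a unique minimizer. Adding the first-order optimality inequalities for $m$ and $m^{\rm new}$ gives

$$\mu\,\|\eta_{\rm l}^{\rm new}-\eta_{\rm l}\|^2\le(m^{\rm new}-m)^\top(\eta_{\rm l}^{\rm new}-\eta_{\rm l}).$$

The stated bound follows by Cauchy–Schwarz.

The loss has a minimizer in the open convex set $K^\circ$ exactly when $\nabla A(\eta)=m$ has a solution there, and that solution is $\eta_{\rm l}$. In that case $\eta\mapsto\eta/(1-\lambda A(\eta))$ is Lipschitz on a ball around $\eta_{\rm l}$ contained in $K^\circ$. For small $\epsilon$, this ball contains $\eta_{\rm l}^{\rm new}$ for every outlier. This gives the uniform $O(\epsilon)$ bound.

*Part 3.* Arthur and Vassilvitskii (2007) prove that the expected squared Euclidean cost of $k$-means++ is at most $8(\ln k+2)$ times the Euclidean optimum. By Lemma 6, either $B_G$-loss of the seeds is at most $c_+$ times their Euclidean cost. Also by Lemma 6, the Euclidean optimum is at most $1/c_-$ times the infimum of that loss. ∎

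## X Proof of Lemma 8

By (10), $G(\theta)=Z\,A(\theta/Z)$ with $Z\ge1$. Convexity of $A$ and $A(0)=0$ give $G(\theta)\le A(\theta)$. The tangent inequality for $A$ at $\theta$ gives

$$G(\theta)\ge Z\,A(\theta)-(Z-1)\,\theta^\top\nabla A(\theta)=A(\theta)-\lambda\,G(\theta)\,D_A(0\|\theta).$$

Rearranging gives the lower bound. ∎
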